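\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mx}[1]{\mathbf{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Matching Approximation and Hardness Exponents for Sparse Tensor Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kronecker-structured sampler places sensors in each of the $R$ domains of a tensor and observes the grid that they span. We determine how closely an efficient algorithm can approach the smallest mean squared error attainable with $L$ sensors, when the factor matrices are known and the core is diagonal with $K$ entries. Fix $R\geq2$ and $\gamma>0$. If $\lfloor L/R\rfloor\geq(1+\gamma)K$, a deterministic polynomial-time algorithm is within a factor $O(K^{R-1})$ of the optimum. For every $\eps>0$, attaining the factor $K^{R-1-\eps}$ is NP-hard, even for real factor matrices with orthonormal columns and for arbitrarily large polynomial budgets. If the budget may be as small as $(R-\gamma)K$, no finite factor is attainable unless $\mathrm{P}=\mathrm{NP}$. Dense cores, in contrast, admit a constant factor under the corresponding budget condition.
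\end{abstract}

\begin{IEEEkeywords}
Approximation algorithms, experimental design, hardness of approximation, Khatri-Rao product, sparse sampling
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} acquisition systems pay for their measurements one domain at a time. A radar with $L_1$ transmitters and $L_2$ receivers needs $L_1+L_2$ antennas and records $L_1L_2$ channels. Ortiz-Jim\'enez, Coutino, Chepuri and Leus \cite{source} formalized this as \emph{Kronecker-structured sampling} of a tensor with a known multilinear model. They asked which sensors should be chosen in each domain to minimize the reconstruction error.

Their algorithms come with guarantees for a surrogate, the frame potential. These guarantees have the same form for the two models they study, in which the core tensor is dense or diagonal. This leaves open what can be guaranteed for the error itself. With one domain the answer is known: once the budget is a sufficiently large multiple of the number of unknowns, a nearly optimal design can be found in polynomial time \cite{alsw}. It is natural to hope that the same holds with several domains.

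We show that the answer depends sharply on the core. Fix the number $R$ of domains, and suppose that each can be given a constant factor more sensors than its factor matrix has columns. A dense core then admits a constant approximation ratio. For a diagonal core with $K$ entries, \emph{every domain after the first costs a factor of $K$}. We give an algorithm with ratio $O(K^{R-1})$, and we prove that the exponent cannot be lowered unless $\mathrm{P}=\mathrm{NP}$.

\section{Preliminaries}
\subsection{Notation}
The symbols $\otimes$, $\odot$ and $\circ$ stand for the Kronecker, Khatri-Rao and Hadamard products. We write $\preceq$ for the positive semidefinite order, $\mx e_j$ for a standard basis vector, and $[m]=\{1,\dots,m\}$. A vector is $k$-sparse if it has at most $k$ nonzero entries. Inputs have rational real and imaginary parts.

\subsection{Tensors}
Let $\mx U_i\in\mathbb C^{N_i\times K_i}$, $i\in[R]$, be known tall matrices of full column rank. A vectorized tensor with a \emph{dense core} is $\mx x=(\mx U_1\otimes\dots\otimes\mx U_R)\mx g$. For a \emph{diagonal core}, all $K_i$ equal $K$ and
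\begin{equation}
\mx x=(\mx U_1\odot\dots\odot\mx U_R)\mx g,\qquad \mx g\in\mathbb C^K.
\end{equation}
In this case $\mx x$ is an unknown combination of $K$ known rank-one tensors.

\section{Problem modeling}
A \emph{design} $\cL=(\cL_1,\dots,\cL_R)$ selects a set $\cL_i$ of rows of each $\mx U_i$. It uses $\sum_i|\cL_i|$ \emph{sensors} and observes the entries in $\cL_1\times\dots\times\cL_R$, in white noise of unit variance. Let $\mx T_i(\cL_i)$ be the $K_i\times K_i$ Gram matrix of the selected submatrix of $\mx U_i$. The information matrix $\mx T(\cL)$ is $\bigotimes_i\mx T_i(\cL_i)$ for a dense core, and
\begin{equation}
\mx T(\cL)=\mx T_1(\cL_1)\circ\dots\circ\mx T_R(\cL_R)\label{eq:T}
\end{equation}
for a diagonal core. By the Schur product theorem, \eqref{eq:T} is monotone in each factor. Let $\mx T_{\rm all}$ be the information matrix when all rows are selected.

We consider three \emph{costs}:
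\begin{equation}
f(\mx T)=\tr\mx T^{-1},\quad \tr(\mx T_{\rm all}\mx T^{-1}),\quad\text{or}\quad 1/\lambda_{\min}(\mx T).\label{eq:costs}
\end{equation}
For the least-squares estimator, these are the mean squared error (MSE) of the core, the MSE of the reconstructed tensor, and the largest variance in any direction. Each is convex, nonincreasing, and homogeneous of degree $-1$. We set $f=\infty$ for singular $\mx T$ and write $f(\cL)=f(\mx T(\cL))$. The sampling problem is
\begin{equation}
f^\star(L)=\min\Big\{f(\cL):\ \sum_i|\cL_i|\leq L\Big\}.\label{eq:problem}
\end{equation}
An algorithm has \emph{ratio} $\alpha$ if it returns a feasible design of cost at most $\alpha f^\star(L)$.

\subsection{Prior art}
For $R=1$, problem \eqref{eq:problem} is sensor selection, or optimal experimental design. Its convex relaxation \cite{joshi} can be rounded with ratio $1+\eps$ when $L$ is at least a constant times $K/\eps^2$ \cite{alsw}. Sharper results are known for the MSE \cite{nst,lauzhou}.

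For several domains, \cite{source} extends the frame-potential method of \cite{ranieri}. It obtains half of the largest possible decrease of that potential. Later algorithms use its multilinear extension \cite{ffw,srcg}, and \cite{srcg} obtains a fraction approaching $1-1/\mathrm e$ for dense cores. As \cite{srcg} points out, such a bound does not by itself control the MSE ratio. D\'iaz et al.\ \cite{diaz} develop mode-by-mode selection methods for a Bayesian determinant criterion. We know of no earlier determination of the approximability of \eqref{eq:problem} for diagonal cores.

Our lower bound passes through sparse solutions of linear equations. Almost-polynomial hardness for such problems is classical \cite{abss,dkrs,fkt}. Polynomial factors for codes and lattices were obtained in 2026 \cite{openai}, and Song reached the factor $N^{1-\eps}$ for binary syndrome decoding of length $N$ (see the exposition \cite{gao}, and \cite{svp} for related work). We need a version over the reals, with very sparse equations and a robust $\ell_1$ conclusion. We prove it in full as Lemma~\ref{lem:sparse}, and claim no novelty for its exponent.

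\subsection{Our contributions}
Fix $R\geq2$ and $\gamma,\eps>0$. The following results hold for diagonal cores and all three costs.
\begin{itemize}
\item \emph{Algorithm:} If $\lfloor L/R\rfloor\geq(1+\gamma)K$, ratio $O(K^{R-1})$ is attainable in polynomial time (Theorem~\ref{thm:upper}).
\item \emph{Matching hardness:} Ratio $K^{R-1-\eps}$ is NP-hard for every efficiently computable, polynomially bounded budget $L\geq K$. An algorithm allowed $\beta L$ sensors, $1\leq\beta\leq K$, still cannot attain $\beta^{-R}K^{R-1-\eps}f^\star(L)$ unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:lower}).
\item \emph{Smaller budgets:} Identifiability is NP-hard to decide even with $L\geq(R-\gamma)K$ (Proposition~\ref{prop:ident}). Moreover, it is NP-hard to compete within any polynomial factor against $2RK^{1/R}$ sensors while using $K^{1-\eps}$ sensors (Theorem~\ref{thm:small}).
\end{itemize}

\subsection{Paper outline}
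Section~\ref{sec:dense} introduces a rounding lemma and applies it to dense cores. Section~\ref{sec:diag} proves the results for diagonal cores, and Section~\ref{sec:concl} lists open questions. The three supporting lemmas are proved in the Appendix.

\section{Dense core sampling}\label{sec:dense}
Both of our algorithms round fractional designs. The next lemma is a variant of the lower-barrier method of Batson, Spielman and Srivastava \cite{bss}. It allows summands of any rank, as in \cite{chs}, and uses neither weights nor repetitions, as in \cite{alsw}.

\begin{lemma}[Rounding]\label{lem:round}
Let $\ell>K$ be an integer, and let $\mx M_1,\dots,\mx M_N\succeq0$ be $K\times K$ matrices. Let $\mx w\in[0,1]^N$ satisfy $\sum_jw_j\leq\ell$ and $\mx M=\sum_jw_j\mx M_j\succ0$. In polynomial time one can find a set $\mathcal J$ with $|\mathcal J|\leq\ell$ and
\[
\sum_{j\in\mathcal J}\mx M_j\succeq c\,\mx M,\qquad c=\tfrac18(1-K/\ell)^2 .
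\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:round}.
\end{proof}

Put $\ell=\lfloor L/R\rfloor$ and $\mathcal W_i=\{\mx w\in[0,1]^{N_i}:\sum_jw_j\leq\ell\}$. Write $\mx T_i(\mx w)=\mx U_i^H\operatorname{diag}(\mx w)\mx U_i$. Given an optimal design $\cL^\star$, let $\sigma_i=(1+|\cL_i^\star|/\ell)^{-1}$. Then $\sigma_i$ times the indicator of $\cL_i^\star$ belongs to $\mathcal W_i$, and the AM--GM inequality gives
\begin{equation}
\prod_i\sigma_i^{-1}\leq\Big(1+\frac{L}{R\ell}\Big)^R\leq3^R.\label{eq:sigma}
\end{equation}

We will solve convex programs over $\mathcal W_i$ to within constant factors, which the ellipsoid method does in polynomial time. To stay away from singular matrices one may impose $w_j\geq1/(100K_iN_i)$. This changes each optimum below by less than two percent.

\begin{corollary}\label{cor:dense}
For a dense core with $\ell>K_{\max}=\max_iK_i$, ratio $\big(72/(1-K_{\max}/\ell)^2\big)^R$ is attainable in polynomial time.
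\end{corollary}
\begin{proof}
Each cost in \eqref{eq:costs} is the product of the corresponding single-domain costs. Minimize the $i$th one over $\mathcal W_i$ to within a factor $3$, and round by Lemma~\ref{lem:round}. Domain $i$ loses at most $24\sigma_i^{-1}(1-K_{\max}/\ell)^{-2}$. Now apply \eqref{eq:sigma}.
\end{proof}

This is a routine consequence of single-domain methods. We include it for comparison with the diagonal case, where the cost does not factor.

\section{Diagonal core sampling}\label{sec:diag}
\subsection{Identifiability conditions}
With $RK$ sensors one can select a row basis of every $\mx U_i$, and then \eqref{eq:T} is nonsingular. Slightly below this budget, even finding a design of finite cost is hard.

\begin{proposition}\label{prop:ident}
Fix $R\geq2$ and $\gamma>0$. Deciding whether $f^\star(L)<\infty$ is NP-hard, even when $L\geq(R-\gamma)K$.
\end{proposition}
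\begin{proof}
Consider a graph with $K$ edges, and ask for a vertex cover of size $k$. Adding an isolated edge raises both $K$ and $k$ by one, so we may assume $k\geq(1-\gamma)K$. Let $\mx U_1$ be the vertex-edge incidence matrix stacked on $\mx I_K$. Let every other factor consist of two copies of $\mx I_K$.

Then $\mx T(\cL)$ is diagonal. It is nonsingular exactly when, in each domain, every column has a nonzero selected entry. Each domain $i\geq2$ needs $K$ sensors for this. Domain $1$ needs as many as a minimum vertex cover, since a row of $\mx I_K$ can be replaced by an endpoint of its edge. Take $L=(R-1)K+k$.
\end{proof}

\subsection{Sequential method}
The algorithm prepares the first $R-1$ domains for any choice in the last domain, and then optimizes the last one.
\begin{enumerate}
\item For each $i<R$, find $\mx w_i\in\mathcal W_i$ that maximizes $\det\mx T_i(\mx w_i)$ to within a factor $1.1$. Round it to $\cL_i$ by Lemma~\ref{lem:round}.
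\item Minimize
\[
f\big(\mx T_1(\cL_1)\circ\dots\circ\mx T_{R-1}(\cL_{R-1})\circ\mx T_R(\mx w)\big)
\]
over $\mx w\in\mathcal W_R$ to within a factor $3$. The argument of $f$ has the form $\sum_jw_j\mx M_j$ with $\mx M_j\succeq0$. Round it to $\cL_R$ by Lemma~\ref{lem:round}.
\end{enumerate}

\begin{theorem}\label{thm:upper}
If $\ell=\lfloor L/R\rfloor>K$, this method runs in polynomial time, uses at most $L$ sensors, and satisfies
\[
f(\cL)\leq\Big(\frac{72}{(1-K/\ell)^2}\Big)^{R}K^{R-1}f^\star(L).
\]
\end{theorem}
\begin{proof}
We first use an approximate form of the Kiefer--Wolfowitz bound \cite{kw}. Fix $i<R$ and $\mx w\in\mathcal W_i$. Let $\lambda$ be the largest eigenvalue of $\mx T_i(\mx w_i)^{-1}\mx T_i(\mx w)$. Comparing $\mx w_i$ with $(1-1/K)\mx w_i+\mx w/K$ gives
\[
1.1\geq(1-1/K)^{K-1}\lambda/K\geq\lambda/(\mathrm eK).
\]
Thus $\lambda\leq3K$. With $c$ as in Lemma~\ref{lem:round}, it follows that
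\[
\mx T_i(\cL_i)\succeq c\,\mx T_i(\mx w_i)\succeq\frac{c\sigma_i}{3K}\mx T_i(\cL_i^\star).
\]
In step 2, $\sigma_R$ times the indicator of $\cL_R^\star$ is feasible. By monotonicity of \eqref{eq:T} and by \eqref{eq:sigma}, its cost is at most $3^R(3K/c)^{R-1}f^\star(L)$. Optimization and rounding lose a further factor $3/c$. The total is $(9/c)^RK^{R-1}$.
\end{proof}

\subsection{Computational complexity}
Our main result is that the exponent in Theorem~\ref{thm:upper} is optimal.

\begin{theorem}\label{thm:lower}
Fix $R\geq2$, $\eps>0$, and an integer budget $L=L(K)$, computable in polynomial time, with $K\leq L\leq K^{O(1)}$. A deterministic polynomial-time reduction maps every 3-CNF formula to a number $f_0>0$ and tall real matrices $\mx U_1,\dots,\mx U_R$, each with $K$ orthonormal columns, such that for each cost in \eqref{eq:costs}:
\begin{enumerate}
\item if the formula is satisfiable, then $f^\star(L)\leq f_0$;
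\item otherwise, for all $1\leq\beta\leq K$, every design with at most $\beta L$ sensors has cost greater than $\beta^{-R}K^{R-1-\eps}f_0$.
\end{enumerate}
In particular, ratio $K^{R-1-\eps}$ is NP-hard to attain.
\end{theorem}

Here is the source of the exponent. Suppose that only the diagonal entries $(j,\dots,j)$ carry useful information, and that each domain places $n$ sensors at location $j$. Then entry $j$ is observed $n^R$ times. Optimizing a continuous allocation, the variance of an estimator with coefficients $z_j$ becomes proportional to
\[
\Big(\sum_j|z_j|^{2/(R+1)}\Big)^{R+1}.
\]
For $R=1$ this is Elfving's convex $\ell_1$ criterion \cite{elfving}. For $R\geq2$, spreading a fixed $\ell_1$ mass over $K$ coefficients multiplies it by $K^{R-1}$. A good design must therefore locate a sparse estimator. The next lemma says that this is hard.

\begin{lemma}[Robust sparse equations]\label{lem:sparse}
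Fix $0<\xi<1$. A deterministic polynomial-time reduction maps every 3-CNF formula to a matrix $\mx A\in\{0,\pm1\}^{m\times m}$, with $m$ larger than any prescribed constant. It has at most three nonzeros per row and at most $m^\xi$ per column. Moreover:
\begin{enumerate}
\item if the formula is satisfiable, then $\mx A\mx z=\mx e_1$ for some $m^\xi$-sparse $\mx z\in\{0,\pm1\}^m$;
\item otherwise, $\|\mx A\mx z-\mx e_1\|_1\geq m^{-\xi}$ for every $m^{1-\xi}$-sparse $\mx z\in\mathbb R^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:sparse}.
\end{proof}

We also need to pass from the variance of one coefficient to the costs \eqref{eq:costs}. Call a list of rational numbers \emph{polynomially bounded} if its length, a common denominator, and the corresponding numerators have size $K^{O(1)}$.

\begin{lemma}[Normalization]\label{lem:norm}
Fix $R$. Let real matrices $\mx U_1^0,\dots,\mx U_R^0$ with $K$ columns, and numbers $\lambda,v_0,\Lambda>0$, be polynomially bounded. By rescaling columns and appending rows, one can compute in polynomial time tall matrices $\mx U_i$ with orthonormal columns, and $\omega>0$, with the following property. For a design with at most $\Lambda$ sensors, let $\mx T^0$ be its information matrix in the original model, ignoring appended rows. Then, for all three costs,
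\begin{align}
\omega f(\cL)&\geq[(\mx T^0+\lambda\mx I)^{-1}]_{11},\label{eq:n1}\\
\omega f(\cL)&\leq[(\mx T^0)^{-1}]_{11}+v_0\quad\text{if }\mx T^0\succeq\lambda\mx I.\label{eq:n2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:norm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\eps<1$. Take $\mx A$ from Lemma~\ref{lem:sparse} with $\xi=\eps/(2R+5)$. Put $\theta=m^{-R}$ and $\bar{\mx A}=[\mx A\ \ \theta\mx I]$.

\emph{Construction.} Let $\mx a_k\in\mathbb R^{2m}$ be the $k$th row of $\bar{\mx A}$, and let $\mx s_k$ be the indicator of its support. The first $m$ rank-one components are
\[
\mx a_k\otimes\mx s_k\otimes\dots\otimes\mx s_k,\qquad k\in[m].
\]
Each occupies at most $4^R$ cells of $[2m]^R$, at least one of them diagonal. Choose a set of exactly $(4^R-1)m$ off-diagonal cells that contains all occupied off-diagonal cells. This is possible for large $m$. For each chosen cell $(j_1,\dots,j_R)$, add the component $\mx e_{j_1}\otimes\dots\otimes\mx e_{j_R}$, which we call a \emph{mask}. There are $K=4^Rm$ components in all. Repeat each row of each factor matrix $L$ times, and call the result $\mx U_i^0$.

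A design is now described by the number $n_{i,j}$ of copies of row $j$ that it selects in domain $i$. Call it \emph{complete} if all $n_{i,j}\geq1$. Completing a design takes at most $2mR\leq L/2$ further sensors.

\emph{Information matrix.} Let $\mx x$ be the tensor on $[2m]^R$ with core $\mx g$. For $k\leq m$, its entry at $(m+k,\dots,m+k)$ is $\theta g_k$. Hence $|g_k|\leq\|\mx x\|_2/\theta$, and every mask coefficient has modulus at most $2m\|\mx x\|_2/\theta$. Every complete design therefore satisfies
\begin{equation}
\mx T^0\succeq\lambda\mx I,\qquad\lambda=\theta^2/(4m^2K).\label{eq:complete}
\end{equation}

For a complete design, let $v=[(\mx T^0)^{-1}]_{11}$. Then $1/v$ is the minimum of $\mx g^T\mx T^0\mx g$ subject to $g_1=1$. The masks can cancel all off-diagonal entries and do not affect the diagonal. The $j$th diagonal entry is $\sum_{k\leq m}\bar A_{kj}g_k$, and it is observed $n_j=\prod_in_{i,j}$ times. Consequently,
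\begin{align}
v&=\big[(\bar{\mx A}\operatorname{diag}(n_j)\bar{\mx A}^T)^{-1}\big]_{11}\nonumber\\
&=\min\Big\{\sum_jz_j^2/n_j:\ \bar{\mx A}\mx z=\mx e_1\Big\}.\label{eq:var}
\end{align}

Put $h=\lfloor m^\xi\rfloor$ and $v_0=h(2Rh/L)^R$. Apply Lemma~\ref{lem:norm} with $\Lambda=KL$, and set $f_0=2v_0/\omega$.

\emph{Satisfiable formulas.} In each domain, select every row once. Add $\lfloor L/(2Rh)\rfloor$ copies of each row in the support of the sparse solution. This uses at most $L$ sensors, and \eqref{eq:var} gives $v\leq v_0$. By \eqref{eq:n2} and \eqref{eq:complete}, the cost is at most $f_0$.

\emph{Unsatisfiable formulas.} Take a design $\cL$ with at most $\beta L$ sensors. Discard its appended rows and complete it. The result $\cL'$ has at most $L'=2\beta L$ sensors. By \eqref{eq:complete}, $\mx T^0(\cL)+\lambda\mx I\preceq2\mx T^0(\cL')$. So \eqref{eq:n1} gives $\omega f(\cL)\geq v/2$, where $v$ now belongs to $\cL'$.

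Let $(\mx z',\mx z'')\in\mathbb R^m\times\mathbb R^m$ attain \eqref{eq:var}. Put $\ell_j=\sum_in_{i,j}$, so that $n_j\leq\ell_j^R$. Write $\mx z'=\mx z_{\rm head}+\mx z_{\rm tail}$, where the head contains the $\lfloor m^{1-\xi}\rfloor$ indices of $[m]$ with the largest $\ell_j$. On the tail, $\ell_j\leq L'/m^{1-\xi}$. Cauchy--Schwarz gives
\begin{align*}
\|\mx z_{\rm tail}\|_1^2&\leq v\sum_{j\in\rm tail}\ell_j^R\leq v(L')^Rm^{-(1-\xi)(R-1)},\\
\|\mx z''\|_1^2&\leq v(L')^R.
\end{align*}
By Lemma~\ref{lem:sparse} and the column bound on $\mx A$,
\begin{align*}
m^{-\xi}&\leq\|\mx A\mx z_{\rm head}-\mx e_1\|_1\leq m^\xi\|\mx z_{\rm tail}\|_1+\theta\|\mx z''\|_1\\
&\leq2\sqrt{v(L')^R}\;m^{\xi-(1-\xi)(R-1)/2}.
\end{align*}
Thus $v\geq\frac14(2\beta L)^{-R}m^{R-1-(R+3)\xi}$, and
\[
\frac{f(\cL)}{f_0}\geq\frac{v}{4v_0}\geq\frac{m^{R-1-(2R+4)\xi}}{16(4R\beta)^R}.
\]
Since $K=4^Rm$, this exceeds $\beta^{-R}K^{R-1-\eps}$ for large $m$.
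\end{proof}

\subsection{Small budgets}
Diagonal cores are attractive because far fewer than $K$ sensors may suffice. Counting samples only forces $L\geq RK^{1/R}$. In the worst case, efficient algorithms cannot realize this saving.

\begin{theorem}\label{thm:small}
Fix $R\geq2$, $0<\eps\leq1/R$, and an integer $a\geq1$. For each cost in \eqref{eq:costs}, it is NP-hard to distinguish the following cases, given $f_0>0$ and tall real factor matrices with orthonormal columns:
\begin{enumerate}
\item some design with at most $2RK^{1/R}$ sensors has cost at most $f_0$;
\item every design with at most $K^{1-\eps}$ sensors has cost greater than $K^af_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\mx A$ from Lemma~\ref{lem:sparse} with $\xi=\eps$. Put $K=m$, $r=\lceil K^{1/R}\rceil$ and $\zeta=K^{-(a+R+5)}$. Give $\mx U_1^0$ the rows of $\mx A^T$, and give every other factor one all-ones row. Write the column indices, starting from zero, with $R$ digits in base $r$. Add $r$ \emph{faint} rows to each $\mx U_i^0$: for each digit value, take $\zeta$ times the indicator of the columns whose $i$th digit has that value. Apply Lemma~\ref{lem:norm} with $\lambda=\zeta^{2R}$ and $v_0=\Lambda=K$. Set $f_0=2K/\omega$.

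If the formula is satisfiable, select the faint rows, the all-ones rows, and the support of the sparse solution $\mx z$. This takes at most $Rr+R+K^\eps\leq2RK^{1/R}$ sensors for large $K$. The faint rows alone observe every $\zeta^Rg_k$, so $\mx T^0\succeq\lambda\mx I$. Also $g_1=\mx z^T\mx A^T\mx g$, so $[(\mx T^0)^{-1}]_{11}\leq\|\mx z\|_2^2\leq K$. Now use \eqref{eq:n2}.

Otherwise, fix a design with at most $K^{1-\eps}$ sensors. The $\ell_1$ distance from $\mx e_1$ to the span of the selected columns of $\mx A$ is at least $1/K$. By duality, some $\mx g$ orthogonal to those columns has $\|\mx g\|_\infty\leq1$ and $g_1\geq1/K$. Every sample of its tensor in the original model is zero or involves a faint row, so it has modulus at most $\zeta K$. There are at most $K^R$ samples. Hence
\[
\omega f(\cL)\geq\frac{g_1^2}{\mx g^T(\mx T^0+\lambda\mx I)\mx g}\geq\frac{1}{2\zeta^2K^{R+4}}>K^a\omega f_0.\qedhere
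\]
\end{proof}

The exponent $1-\eps$ is optimal. In case 1, Theorem~\ref{thm:upper} with budget $2RK$ finds a design of cost $O(K^{R-1})f_0$.

\subsection{Practical considerations}
Theorem~\ref{thm:lower} applies to every polynomial-time method, whichever surrogate it optimizes. It does not contradict the guarantees of \cite{source}, which concern the frame potential. Unless $\mathrm P=\mathrm{NP}$, it also rules out always matching the optimal error with $K^{1-1/R-\eps}$ times as many sensors.

These are worst-case statements. The hard instances contain zeros, repeated rows, and rows of very different norms, although all their numbers are polynomially bounded. Special families, such as array steering matrices, may be easier.

\section{Conclusions}\label{sec:concl}
For diagonal cores of fixed order $R$, with budgets exceeding $RK$ by a fixed factor, the best polynomial-time approximation exponent for the MSE is $R-1$, assuming $\mathrm P\neq\mathrm{NP}$. For dense cores the corresponding exponent is zero. We have not determined the best ratio in the window $L=(R+o(1))K$, or for the determinant criterion. It would also be useful to find checkable conditions on the factor matrices under which diagonal cores admit a constant ratio.

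\appendix
\subsection{Proof of Lemma~\ref{lem:round}}\label{ap:round}
After a congruence, assume $\mx M=\mx I$. Put
\[
\phi=\frac{4\ell K}{\ell-K},\qquad\delta=\frac1{2\ell+\phi},\qquad u_r=r\delta-\frac K\phi.
\]
We run $\ell$ rounds and add at most one new index in each. Let $\mx S$ be the sum of the selected matrices. After round $r$ we maintain
\[
\mx S\succ u_r\mx I,\qquad\tr(\mx S-u_r\mx I)^{-1}\leq\phi.
\]
This holds for $r=0$ and $\mx S=0$.

At the start of round $r$, put $\mx G=(\mx S-u_r\mx I)^{-1}$. It is positive definite because $\delta<1/\phi$. If $\tr\mx G\leq\phi$, add nothing. Otherwise $\tr\mx G\leq(K/\phi)\tr\mx G^2$ by Cauchy--Schwarz. Since $w_j\leq1$, the unselected indices satisfy $\sum_jw_j\mx M_j\succeq\mx I-\mx S$. Summing over these indices,
\begin{align*}
\sum_jw_j\tr(\mx G^2\mx M_j)&\geq(1-u_r)\tr\mx G^2-\tr\mx G\\
&\geq(1-\ell\delta)\tr\mx G^2\\
&=\delta(\ell+\phi)\tr\mx G^2,\\
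\sum_jw_j(1+\tr\mx G\mx M_j)&\leq\ell+\tr\mx G\leq(\ell+\phi)\tr\mx G/\phi.
\end{align*}
So some unselected $j$ has
\begin{equation}
\frac{\tr(\mx G^2\mx M_j)}{1+\tr\mx G\mx M_j}\geq\frac{\delta\phi\tr\mx G^2}{\tr\mx G}\geq\tr\mx G-\phi.\label{eq:gain}
\end{equation}
For the last inequality, note that the previous invariant reads $\sum g/(1+\delta g)\leq\phi$, summed over the eigenvalues of $\mx G$. Cauchy--Schwarz then gives $(\tr\mx G)^2\leq\phi(\tr\mx G+\delta\tr\mx G^2)$.

By Woodbury's identity, adding $\mx M_j$ lowers $\tr\mx G$ by at least the left side of \eqref{eq:gain}. This restores the invariant. Finally,
\[
u_\ell=\frac{(\ell-K)^2}{4\ell(\ell+K)}\geq c.
\]
In the original coordinates the potential is $\tr(\mx M(\mx S-u_r\mx M)^{-1})$, so rational arithmetic suffices. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:norm}}\label{ap:norm}
Choose a polynomially bounded $0<\kappa\leq1$ with $\kappa^2K/\lambda\leq v_0$. Multiply the first column of $\mx U_1^0$ by $\kappa$. This changes $\mx T^0$ to $\mx D\mx T^0\mx D$, where $\mx D=\operatorname{diag}(\kappa,1,\dots,1)$.

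Let $d$ be a common denominator of the resulting factors. Let $\mx G_i$ be $d^2$ times the Gram matrix of factor $i$. Choose an integer $w$ whose square exceeds every absolute row sum of every $\mx G_i$. The integer matrix $w^2\mx I-\mx G_i$ is strictly diagonally dominant. It is therefore a sum of polynomially many matrices $\mx u\mx u^T$, with $\mx u$ of the form $\mx e_j$ or $\mx e_j\pm\mx e_k$, in which every $\mx e_j$ occurs. For each term, append $P^2$ copies of the row $\mx u^T/(dP)$. Every factor is now tall, with Gram matrix $(w/d)^2\mx I$.

A design with at most $\Lambda$ sensors takes at most $\Lambda^R$ samples. Every sample involving an appended row has a coefficient vector of norm at most $K^{O(1)}/P$. A polynomially large integer $P$ thus ensures
\[
\mx D\mx T^0\mx D\preceq\mx T\preceq\mx D\mx T^0\mx D+\kappa^2\lambda\mx I\preceq\mx D(\mx T^0+\lambda\mx I)\mx D.
\]
It follows that
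\[
\tr\mx T^{-1}\geq1/\lambda_{\min}(\mx T)\geq\kappa^{-2}[(\mx T^0+\lambda\mx I)^{-1}]_{11}.
\]
If $\mx T^0\succeq\lambda\mx I$, then also $\tr\mx T^{-1}\leq\kappa^{-2}[(\mx T^0)^{-1}]_{11}+K/\lambda$. Multiply every factor by $d/w$, and set $\omega=\kappa^2(d/w)^{2R}$. The columns are now orthonormal, so $\mx T_{\rm all}=\mx I$ and the two MSE costs coincide. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sparse}}\label{ap:sparse}
Notation in this subsection is independent of the main text. As in \cite{dkrs}, we relax assignments to sparse signed combinations of assignments. We begin with one variable over an exponentially large alphabet, and repeatedly replace each variable by smaller linear images of it. The key step shows that sparse, nearly consistent combinations on the images come from one sparse combination on the original alphabet.

\subsubsection{Preliminaries}
Fix a prime field $\F=\F_p$ and a positive integer $\tau$. A \emph{weighting} of a finite set is a real function $\mu$ on it, and $\|\mu\|$ is its $\ell_1$ norm. For a map $\pi$, put $(\pi\mu)(a)=\sum_{\pi(x)=a}\mu(x)$. This operation increases neither the norm nor the support size. All expectations are uniform averages.

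A family of maps $(\pi_y)$ is \emph{$\eta$-lossless} if $\E_y|\pi_y(X)|\geq(1-\eta)|X|$ for all sets with $|X|\leq\tau$. Define
\[
\operatorname{loss}(\mu,\pi)=\|\mu\|-\sum_a\max_{\pi(x)=a}|\mu(x)|.
\]
Apply losslessness to the level sets of $|\mu|$ and integrate. As in \cite{berinde}, every $\tau$-sparse $\mu$ then satisfies
\begin{equation}
\begin{split}
\E_y\operatorname{loss}(\mu,\pi_y)&\leq\eta\|\mu\|,\\
\E_y\|\pi_y\mu\|&\geq(1-2\eta)\|\mu\|.
\end{split}\label{eq:rip}
\end{equation}
The second bound uses $\|\pi\mu\|\geq\|\mu\|-2\operatorname{loss}(\mu,\pi)$.

Our lossless maps are the multiplicity-code expanders of Kalev and Ta-Shma \cite{kt}. The following proof adapts their differential-equation argument to an arbitrary set of evaluation points.

\begin{lemma}\label{lem:jets}
Let $s,e,D$ be positive integers with $e,D\leq p$ and $e^s>2\tau$. Let $S\subseteq\F$ have size at least $2seD/\eta$. The maps $J_yf=f\bmod(t-y)^s$, $y\in S$, are $\eta$-lossless on the polynomials of degree less than $D$.
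\end{lemma}
\begin{proof}
Let $0<|X|\leq\tau$. Consider polynomials $Q(t,Y_0,\dots,Y_{s-1})$ of degree less than $seD$ in $t$ and less than $e$ in each $Y_i$. The substitution $Q[f]=Q(t,f,f',\dots,f^{(s-1)})$ has degree less than $2seD$. Since $seDe^s>2seD|X|$, some nonzero $Q$ satisfies $Q[f]=0$ for all $f\in X$.

Choose such a $Q$ of least total degree in the $Y_i$. It involves some $Y_i$; let $Y_j$ be the last one. As $e\leq p$, the derivative $\partial Q/\partial Y_j$ is nonzero. By minimality, $H=(\partial Q/\partial Y_j)[f]\neq0$ for some $f\in X$.

Suppose that $g\in X\setminus\{f\}$ and $J_yg=J_yf$. Then $g-f$ vanishes at $y$ to an exact order $r$ with $s\leq r<p$. Taylor expansion gives
\[
0=Q[g]-Q[f]\equiv H\,(g-f)^{(j)}\pmod{(t-y)^{r-j+1}}.
\]
Indeed, lower derivatives of $g-f$ vanish to order at least $r-j+1$, and nonlinear terms to order at least $2(r-j)$. Since $(g-f)^{(j)}$ has exact order $r-j$, we get $H(y)=0$.

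Thus $f$ collides with another member of $X$ for fewer than $2seD$ values of $y$. Remove $f$ and use induction to obtain $\sum_y(|X|-|J_yX|)\leq2seD|X|$.
\end{proof}

We call $J_y$ a \emph{jet of order $s$}, and identify vectors with polynomials through their coefficients.

\subsubsection{Gluing}
Let $E=\F^B$, let $h$ be a positive integer, and put $\eta=1/(300h)$. Consider subspaces $V_i\subseteq E$ indexed by three disjoint \emph{classes} $\cI_1,\cI_2,\cI_3$, each of size $M\geq h$. Say that class $c$ \emph{separates} $E/Z$ if the maps $E/Z\to E/(Z+V_i)$, $i\in\cI_c$, are $\eta$-lossless.

\begin{definition}
These subspaces form an \emph{$(s,B')$-cover} if $s\leq B'$ and the following hold.
\begin{enumerate}
\item[(C1)] Every $V_i$ has codimension at most $B'$.
\item[(C2)] Each class separates $E/Z$ when $Z$ is zero, a member of another class, or a sum of one member from each of the other two classes.
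\item[(C3)] For every linear $W:E\to\F^s$, one can efficiently find $Z\subseteq\ker W$ of codimension at most $B'$ such that class $1$ separates $E/Z$.
\item[(C4)] Let $I\subseteq\cI_1$ and $J\subseteq\cI_2$ with $|J|=h$. If cosets $a_i$ of $V_i$, $i\in I\cup J$, satisfy $a_i\cap a_j\neq\varnothing$ for all $(i,j)\in I\times J$, then $\bigcap_{i\in I}a_i\neq\varnothing$.
\end{enumerate}
\end{definition}

Write $\pi_i$ and $\pi_{ij}$ for the natural maps onto $E/V_i$ and $E/(V_i+V_j)$. The next proof combines a local improvement rule, as in expander decoding \cite{ss}, with an agreement argument of the kind used in \cite{rs,bs}.

\begin{lemma}\label{lem:glue}
Given a cover and an integer $1\leq k\leq\tau/4$, let $\mu_i$ be $k$-sparse weightings of $E/V_i$. Suppose that $\|\pi_{ij}\mu_i-\pi_{ij}\mu_j\|\leq\delta$ whenever $i,j$ are in different classes. Then some $3k$-sparse weighting $\nu$ of $E$ satisfies
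\begin{equation}
\E_{i\in\cI_1}\|\mu_i-\pi_i\nu\|\leq\delta/\eta.\label{eq:glue}
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu$ minimize the left side of \eqref{eq:glue} among $3k$-sparse weightings. A minimum exists, because each support gives a linear program. Let $X$ be the support of $\nu$.

\emph{There is room for another point.} Call $i\in\cI_1$ free for $x\in X$ if $\pi_ix$ lies neither in $\pi_i(X\setminus\{x\})$ nor in the support of $\mu_i$. At most half of the indices are free for $x$, since otherwise deleting $x$ would improve $\nu$. Each $i$ fails to be free for at most $k+2(|X|-|\pi_iX|)$ points. By (C2), $|X|/2\leq k+2\eta|X|$, and so $|X|<3k$.

\emph{Passing to sets.} The residuals $\rho_i=\mu_i-\pi_i\nu$ are $4k$-sparse and satisfy the same consistency bounds as the $\mu_i$. Put $\Phi=\sum_c\E_{i\in\cI_c}\|\rho_i\|$. Suppose for contradiction that $\Phi>\delta/\eta$. For real $\theta\neq0$, let $A_i^\theta=\{a:\rho_i(a)/\theta>1\}$. Then $\int|A_i^\theta|\,d\theta=\|\rho_i\|$.

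Consider the values of $\rho_i$ on one fiber of $\pi_{ij}$. Let $u$ be their sum, and let $u_+$ and $u_-$ be their largest positive and negative parts. Let $r$ be their total modulus minus their largest modulus. Then
\[
|u_+-\max(u,0)|+|u_--\max(-u,0)|\leq2r.
\]
To check this, assume by symmetry that $u_+\geq u_-$. The left side is at most $|u_+-u|+u_-$, and each of these terms is at most $r$. Summing over fibers gives
\begin{multline*}
\int|\pi_{ij}A_i^\theta\,\triangle\,\pi_{ij}A_j^\theta|\,d\theta\\
\leq\delta+2\operatorname{loss}(\rho_i,\pi_{ij})+2\operatorname{loss}(\rho_j,\pi_{ij}).
\end{multline*}
Average over $i,j$ and sum over the three pairs of classes. By \eqref{eq:rip}, the result is at most $3\delta+4\eta\Phi<7\eta\Phi$. So for some $\theta$, the sets $A_i=A_i^\theta$ have $\sigma=\sum_c\E_{i\in\cI_c}|A_i|>0$ and
\begin{equation}
\sum_{c<c'}\E_{i\in\cI_c,\,j\in\cI_{c'}}|\pi_{ij}A_i\,\triangle\,\pi_{ij}A_j|\leq7\eta\sigma.\label{eq:sets}
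\end{equation}

\emph{Finding a common point.} For $(i,j,l)\in\cI_1\times\cI_2\times\cI_3$, call the cosets of $V_i+V_j+V_l$ \emph{blocks}. A block is \emph{clean} if it contains exactly one member of each of $A_i,A_j,A_l$, and these three cosets meet pairwise. Its \emph{excess} is the number of members it contains beyond the first from each set. Two applications of (C2) bound the expected total excess by $2\eta\sigma$.

A block with positive excess has at most four times that many members. An occupied, unclean block with no excess has at most three members, and it contributes to a symmetric difference in \eqref{eq:sets}. The expected number of members in unclean blocks is therefore at most $8\eta\sigma+21\eta\sigma=29\eta\sigma$. Counting clean blocks gives $\E_l|A_l|\geq(1-29\eta)\sigma/3\geq\sigma/4$. We can thus fix $l$ and $a_l\in A_l$ whose block is unclean for at most a fraction $116\eta$ of the pairs $(i,j)$.

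When this block is clean, its member $a_i\in A_i$ is the only member of $A_i$ that meets $a_l$. Hence $a_i$ does not depend on $j$. Likewise $a_j$ does not depend on $i$. Let $J$ consist of the $h$ indices $j$ with the fewest unclean pairs. The set $I$ of indices $i$ that give a clean block with every $j\in J$ has density at least $1-116h\eta>1/2$. By (C4), some $x$ lies in all $a_i$, $i\in I$.

Add $\theta$ to $\nu(x)$. The result is still $3k$-sparse. The norm of $\rho_i$ falls by $|\theta|$ for $i\in I$, and rises by at most $|\theta|$ for the other $i\in\cI_1$. This contradicts minimality.
\end{proof}

\subsubsection{Two covers}
The first cover below shrinks large dimensions quickly. The second brings the dimension down almost to $s$.

\begin{lemma}\label{lem:covers}
Let $e^s>2\tau$. An $(s,B')$-cover of $\F^B$ can be constructed efficiently in each of these cases, provided that $3M\leq p$:
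\begin{enumerate}
\item[(a)] $B=h^3$, $s\leq h$, $B'=sh^2$, and $M=600hseB$;
\item[(b)] $h=2$, $d=\lfloor(B-s)/4\rfloor\geq1$, $B'=B-d$, and $M=1200seB^2$.
\end{enumerate}
In both cases, any $M$ jets of order $s$ are $\eta$-lossless on $\F^B$.
\end{lemma}
\begin{proof}
The last assertion follows from Lemma~\ref{lem:jets}. Each class will be indexed by $M$ elements $y\in\F$. To show that it separates $E/Z$, it suffices to embed $E/Z$ linearly in the polynomials of degree less than $D$, so that the image of the subspace indexed by $y$ consists of multiples of $(t-y)^s$. Lemma~\ref{lem:jets} then applies, with $D=B$ in (a) and $D=B^2$ in (b).

(a) View $E$ as the polynomials in $t_1,t_2,t_3$ of degree less than $h$ in each variable. The member of class $c$ indexed by $y$ is the space of multiples of $(t_c-y)^s$. Its codimension is $sh^2$.

Suppose that $Z=\F[t_c]_{<h}\otimes Z'$, where $Z'$ is a space of polynomials in the other two variables. An element of $E/Z$ is then a tuple $(f_0,f_1,\dots)$ of at most $h^2$ polynomials of degree less than $h$. Sending it to $\sum_it^{hi}f_i(t)$ gives the required embedding. Every $Z$ in (C2) has this form. For (C3), take $c=1$ and
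\[
Z'=\{f:W(t_1^if)=0\text{ for }0\leq i<h\}.
\]
This has codimension at most $sh$, so $Z$ has codimension at most $sh^2$.

For (C4), each coset $a_j$, $j\in J$, prescribes the restriction to a plane $t_2=y_j$. Interpolate these $h$ restrictions to get $x\in E$. Let $i\in I$ and $f\in a_i$. Since $a_i$ meets every $a_j$, each of the $h$ restrictions of $x-f$ is divisible by $(t_1-y_i)^s$. By interpolation, so is $x-f$. Thus $x\in a_i$.

(b) Put $\Gamma(t)=(1,t,\dots,t^{B-1})$ and
\[
V_y=\operatorname{span}\{\Gamma(y),\Gamma'(y),\dots,\Gamma^{(d-1)}(y)\}.
\]
Use three disjoint sets of values of $y$. Since $4d\leq B\leq p$, Hermite interpolation shows that these spaces have dimension $d$ and that any four are independent. This gives (C1).

For (C4), let $J=\{j,j'\}$ and take distinct $i,i'\in I$. Choose a point in each of the four intersections around the cycle $a_i,a_j,a_{i'},a_{j'}$. The successive differences sum to zero and lie in four independent spaces, so the points coincide. As $a_i\cap a_j$ is a single point, that point lies in every $a_{i'}$.

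We now show that each class separates every $E/Z$ of dimension $r\geq s+d$. This gives (C2), because $B-2d\geq s+d$. It gives (C3) by taking any $Z\subseteq\ker W$ of dimension $d$.

Let $\bar\Gamma$ be the image of $\Gamma$ in $E/Z\cong\F^r$. In any basis, its coordinates are linearly independent polynomials. Define
\[
f_x(t)=\det[x,\bar\Gamma(t),\bar\Gamma'(t),\dots,\bar\Gamma^{(r-2)}(t)].
\]
This is linear in $x$ and has degree less than $B^2$. For $x\neq0$, it is a nonzero multiple of the Wronskian of $r-1$ independent polynomials of degree less than $p$. We may take these to have distinct degrees. The leading coefficient of the Wronskian is then a nonzero multiple of the Vandermonde determinant of the degrees, which is nonzero in $\F$. So $x\mapsto f_x$ is injective.

The $u$th derivative of $f_x$ is a combination of determinants with derivative orders $n_0<\dots<n_{r-2}$, where $\sum_i(n_i-i)=u$. If $n_{d-1}\geq d$, this sum is at least $r-d\geq s$. For $u<s$, every such determinant therefore contains $x,\bar\Gamma,\dots,\bar\Gamma^{(d-1)}$. It vanishes at $y$ whenever $x$ lies in the image of $V_y$. Hence $(t-y)^s$ divides $f_x$ for those $x$.
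\end{proof}

\subsubsection{Reducing the alphabet}
Fix a positive integer $b$. A \emph{system of width $B$} has variables $x_v\in\F^B$ and two kinds of constraints:
\begin{itemize}
\item \emph{links} $\pi x_v=\pi'x_w$, where $v\neq w$ and $\pi,\pi':\F^B\to\F^B$ are linear;
\item \emph{checks} $Wx_v\in\mathcal A$, where $W:\F^B\to\F^{b+3}$ is linear and $\mathcal A\subseteq\F^{b+3}$.
\end{itemize}
Its \emph{size} is the total number of variables and constraints. Smaller spaces are padded with unused coordinates.

A \emph{$(k,\delta)$-solution} assigns a $k$-sparse weighting $\mu_v$ to every variable, subject to three conditions. Every variable has $|\sum_x\mu_v(x)-1|\leq\delta$. Every link has $\|\pi\mu_v-\pi'\mu_w\|\leq\delta$. For every check, the restriction of $W\mu_v$ to the complement of $\mathcal A$ has norm at most $\delta$. Padding does not affect whether such a solution exists.

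\begin{lemma}\label{lem:step}
Take a cover from Lemma~\ref{lem:covers} with $s\geq b+3$. A system of width $B$ can be converted efficiently to one of width $B'$, multiplying its size by at most $6M^2$. If the old system is satisfiable, so is the new one. If the new one has a $(k,\delta)$-solution with $1\leq k\leq\tau/6$, the old one has a $(3k,5\delta/\eta)$-solution.
\end{lemma}
\begin{proof}
Replace $x_v$ by variables $x_{v,i}\in E/V_i$. Link any two from different classes by equality in $E/(V_i+V_j)$.

To \emph{read} $Wx_v$, for a linear map with at most $s$ outputs, take $Z$ from (C3) and create a variable in $E/Z$. Link it to every $x_{v,i}$, $i\in\cI_1$, by equality in $E/(Z+V_i)$. The map $W$ is well defined on this new variable.

For each old check, read $Wx_v$ and impose the check on the result. For each old link and each of $M$ jets of order $s$, read $J_y\pi x_v$ and $J_y\pi'x_w$, and link the results by equality. Every old variable or constraint creates at most $6M^2$ new ones. A satisfying assignment of the old system projects to one of the new system.

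Given a $(k,\delta)$-solution of the new system, Lemma~\ref{lem:glue} yields $3k$-sparse weightings $\nu_v$. Their total masses are within $\delta+\delta/\eta$ of one. Let $\mu_Z$ be the weighting of a variable used to read $x_v$, and let $\pi_Z:E\to E/Z$ be the quotient map. By (C3), \eqref{eq:rip} and \eqref{eq:glue},
\[
(1-2\eta)\|\mu_Z-\pi_Z\nu_v\|\leq\delta+\delta/\eta.
\]
So this norm is at most $2\delta/\eta$, and every old check has error at most $\delta+2\delta/\eta$. For an old link, $\pi\nu_v-\pi'\nu_w$ is $6k$-sparse. Its image under each of the $M$ jets has norm at most $\delta+4\delta/\eta$. By \eqref{eq:rip}, its own norm is at most $5\delta/\eta$.
\end{proof}

\subsubsection{Derivation}
Choose $b$ large in terms of $\xi$. Pad the formula so that it has $n$ variables and at most $n$ clauses, with $n$ large in terms of $b$. Put $q=n^b$ and $\tau=\lfloor q^b/3\rfloor$. Choose a prime $p\in[n^2q,2n^2q]$. Constants in $O(\cdot)$ below are absolute.

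\emph{The initial system.} There is one variable $x\in\F^n$. For a clause $C$, let $x_C$ be its three coordinates, and let $\mathrm{Sat}(C)\subseteq\{0,1\}^3$ be its satisfying assignments. For every $C$ and every $y\in\F$, impose the check
\[
(J_yx,x_C)\in\F^b\times\mathrm{Sat}(C),
\]
where the jets have order $b$. The system has size at most $q^2$, and it is satisfiable if the formula is. By Lemma~\ref{lem:jets} with $e=q$ and $D=n$, these jets are $\frac14$-lossless.

Suppose that the formula is unsatisfiable and that $\mu$ is a $(\tau,\delta)$-solution. Let $\mu_C$ be the restriction of $\mu$ to the points with $x_C\notin\mathrm{Sat}(C)$. The checks imply $\|J_y\mu_C\|\leq\delta$ for every $y$. Hence $\|\mu_C\|\leq2\delta$ by \eqref{eq:rip}. Every point violates some clause, so $1-\delta\leq\|\mu\|\leq2n\delta$. Therefore
\begin{equation}
\delta\geq1/(2n+1).\label{eq:base}
\end{equation}

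\emph{First phase.} While the width $B$ exceeds $b^{12}$, put
\[
s=\lceil B^{1/6}\rceil,\qquad h=s^2,\qquad e=\lceil q^{b/s}\rceil.
\]
Pad to width $h^3$, and apply Lemma~\ref{lem:step} with cover (a). For large $b$, the new width is $s^5\leq B^{6/7}$, and $M=600s^9e\leq B^2q^{b/s}$.

The product of the widths $B$ in this phase is at most $n^7$. The numbers $B^{-1/6}$ at least double from step to step and stay below $b^{-2}$, so $\sum1/s\leq2/b^2$. The product of the class sizes $M$ is thus at most $n^{14}q^{2/b}=n^{16}\leq q$. In particular, $3M\leq p$ at each step.

\emph{Second phase.} Put $s=b+3$ and $e=q$. While $B\geq s+4$, apply Lemma~\ref{lem:step} with cover (b). Each step has $M\leq nq\leq p/3$ and
\[
B'-s-3\leq\tfrac34(B-s-3).
\]
After $O(\log b)$ steps, the width is at most $b+6$. Each variable then has at most $p^{b+6}\leq q^{b+9}$ possible values.

Let $\Pi$ be the product of the class sizes over both phases. Put $G=q^2\Pi^3\leq q^{O(\log b)}$. Every step has $M\geq5/\eta\geq6$. The final system therefore has size at most $G$. Passing a solution back through all steps multiplies its sparsity and its error by at most $\Pi$. A $(\lfloor\tau/G\rfloor,1/G)$-solution would meet the sparsity condition of Lemma~\ref{lem:step} at every step, and would give a $(\tau,q^{-2})$-solution of the initial system. By \eqref{eq:base}, none exists if the formula is unsatisfiable.

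\emph{The matrix.} Introduce a real unknown for every entry $\mu_v(x)$ in the final system, and one more unknown $z_0$. The first equation is $z_0=1$. The others are homogeneous:
\begin{itemize}
\item $\sum_x\mu_v(x)-z_0=0$ for each variable;
\item $(\pi\mu_v-\pi'\mu_w)(a)=0$ for each link and each $a$;
\item $(W\mu_v)(a)=0$ for each check and each $a\notin\mathcal A$.
\end{itemize}
Discard empty equations. Evaluate each remaining homogeneous sum along a balanced binary tree. Each internal node gets a new unknown and an equation defining it, and the root is required to be zero.

All coefficients now lie in $\{0,\pm1\}$. Every equation has at most three terms, and every unknown occurs $O(G)$ times. There are $O(Gq^{b+9})$ equations and unknowns. Pad with zeros to a square matrix $\mx A$ of order $m=Gq^{b+10}$. For fixed $b$, the whole construction takes polynomial time.

Since $m=q^{b+O(\log b)}$, a sufficiently large $b$ gives
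\[
G^2\leq m^\xi,\qquad\lfloor\tau/G\rfloor\geq m^{1-\xi}.
\]
In particular, the column bound holds.

If the formula is satisfiable, let each $\mu_v$ be the indicator of its value in a satisfying assignment of the final system. At most $G$ homogeneous sums have nonzero terms, and each of those has one term $+1$ and one term $-1$. The resulting solution has entries in $\{0,\pm1\}$, of which $O(G\log m)\leq G^2$ are nonzero.

Conversely, let $\mx z$ be $m^{1-\xi}$-sparse with $\|\mx A\mx z-\mx e_1\|_1<m^{-\xi}$. The absolute error in an original equation is at most the total absolute error in its tree. So the $\mu_v$ form a $(\lfloor\tau/G\rfloor,1/G)$-solution, and the formula is satisfiable. \hfill$\square$

\end{document}
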